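\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\AUC}{\operatorname{AUC}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Finite-Sample ROC Analysis for Paired Comparison Data\\ on Arbitrary Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paired comparison models are often fitted to leagues with many teams and few games per pair. Huo and Glickman introduced two ROC curves for these models and proved them consistent when the number of teams is fixed and every scheduled pair meets arbitrarily often. We replace this result by finite-sample bounds, with absolute constants, that hold for every schedule, all team strengths and every linear paired comparison model. With $m$ teams and $N$ games, maximum likelihood estimates the winner-loser curve with error $O(\sqrt{m/N})$ and the strong-weak curve with error $O(\sqrt{m/U})$, where $U$ is the expected number of upsets. The condition $N/m\to\infty$ is necessary for uniform consistency of any estimator. A weighted likelihood improves the first rate to $N^{-1}\sum_i\sqrt{G_i}$, where team $i$ plays $G_i$ games. For the Bradley-Terry and Thurstone-Mosteller models this rate is minimax on each individual schedule up to a factor $\log m$. Ordinary maximum likelihood can miss it by a power of $m$.
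\end{abstract}

\section{Introduction}

Paired comparison data record the results of head-to-head contests, and they are usually analyzed by giving each contestant a strength parameter. In the Bradley-Terry model \cite{BT}, the Thurstone-Mosteller model \cite{Th,Mo} and the other linear models \cite{David}, the probability of a win is a fixed function of the difference in strengths. Since either contestant can be taken as the reference, a game has no natural ``success'' label, and the usual ROC curve is not well defined. Huo and Glickman \cite{HG} removed this ambiguity with the winner-loser (WL) and strong-weak (SW) ROC curves. Their main result \cite[Theorem 3.1]{HG} states that both estimated curves approach their true and limiting counterparts in the ROC metric of Alsing, Bauer and Oxley \cite{ABO}. It keeps the teams and their strengths fixed, lets the number of games of every scheduled pair diverge, and gives no rate. In a typical league, however, most pairs meet a few times or not at all.

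Limit theory for in-sample ROC curves with a fixed number of estimated parameters was developed by Hsu and Lieli \cite{HL}. For a growing number $m$ of teams, the literature has concentrated on the strengths; see \cite{Survey} for a review. The recent entrywise bounds of Han, Luo and Xu \cite{HLX} and Yang and Ma \cite{YM} cover general schedules in the Bradley-Terry model, but they depend on the range of the strengths and need algebraic connectivity of order at least $\log m$. Shah et al.\ \cite{Shah} bound the mean squared error of the strength differences over $N$ games by a multiple of $m/N$, for strongly log-concave models with strengths in a known box on which the constant depends. Chardon, Pathak and Zhivotovskiy \cite{CPZ} bound the logistic likelihood ratio with no condition on the design or the parameter. Their result gives mean absolute error $O(\sqrt{(m/N)\log(2+N/m)})$ for fitted Bradley-Terry probabilities, and the logarithm in their bound is necessary for general covariates. We are not aware of earlier rates or lower bounds for the WL and SW curves.

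In this paper we bound the error of both curves with no condition on connectivity, on the range or distinctness of the strengths, or on the smoothness of the model. For maximum likelihood the rate is $\sqrt{m/N}$ for the WL curve, without a logarithm. This is not the best possible rate on a given schedule. The difficulty of the problem is governed by the smaller quantity $N^{-1}\sum_i\sqrt{G_i}$, where $G_i$ is the number of games of team $i$. We attain it with an explicitly weighted likelihood, and we prove a lower bound for all estimators that matches it on every schedule up to a logarithm. Likelihood weights were used for a different purpose in \cite{YCOM}, where they are chosen by semidefinite programming for top-$K$ ranking. Our lower bounds adapt the moment-matching method of \cite{LNS,CL}, which was applied to populations of independent binomial parameters in \cite{TKV,VKVK}.

Section~\ref{sec:models} sets up the model and the two fitting methods. Section~\ref{sec:roc} recalls the curves and states the main theorem. Section~\ref{sec:opt} examines the optimality of the rates, and Section~\ref{sec:app} applies the results to balanced and unbalanced schedules. Section~\ref{sec:concl} contains closing remarks. The proofs are in the appendices.

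\section{Linear paired comparison models}
\label{sec:models}

A schedule is a fixed list of $N$ games among $m\ge2$ teams. Repeated pairings are allowed and the schedule need not be connected. We write $[n]=\{1,\dots,n\}$, and $i\in e$ if team $i$ plays in game $e\in[N]$. Team $i$ plays $G_i\ge1$ games. Choose a reference team in each game, and let the row vector $\x_e\in\Z^m$ have entry $1$ for that team, $-1$ for its opponent and $0$ elsewhere. The indicators $Y_e$ that the reference team wins are independent, with
\[
Y_e\sim\text{Bernoulli}(p_e),\qquad p_e=p_e(\mu)=F(\x_e\mu),\qquad \mu\in\R^m .
\]
As in \cite{HG}, $F$ is a known continuous distribution function with $F(-t)=1-F(t)$. Our rates involve the quantities
\[
U=\sum_{e}u_e,\quad u_e=\min\{p_e,1-p_e\},\qquad\qquad \Delta=\frac1N\sum_{i=1}^m\sqrt{G_i}.
\]
Thus $U\le N/2$ is the expected number of upsets. Since $\sum_iG_i=2N$, we have $m/N\le\Delta\le\sqrt{2m/N}$.

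On a sparse schedule the likelihood may have no maximum at finite strengths, for instance when some team is undefeated. The ROC curves depend only on the fitted probabilities, so we maximize over the closure $\mathcal P$ of $\{p(\nu):\nu\in\R^m\}$ in $[0,1]^N$. Given team weights $v_i\ge1$, let $\hat p$ be any maximizer over $s\in\mathcal P$ of
\begin{equation}
\label{eq:fit}
\sum_e\omega_e\big\{Y_e\log s_e+(1-Y_e)\log(1-s_e)\big\},\qquad \omega_e=\min_{i\in e}v_i,
\end{equation}
where $0\log0=0$. A maximizer exists by compactness. The choice $v_i=1$ gives the \emph{maximum likelihood fit}; when the maximum likelihood estimate $\hat\mu$ exists, as is assumed in \cite{HG}, $p(\hat\mu)$ is such a fit. The choice $v_i=\sqrt{G_i}$ gives the \emph{weighted fit}. In the Bradley-Terry and Thurstone-Mosteller models it is a weighted logistic or probit regression. The two fits coincide when all $G_i$ are equal.

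Throughout, $C$ is a positive absolute constant that may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$.

\section{ROC analysis}
\label{sec:roc}

We begin by writing the curves of \cite{HG} in a common notation. We then specify the distances between curves and state the finite-sample bounds.

\subsection{WL-ROC curves and SW-ROC curves}

Each game has two \emph{sides}, one for each team. The reference side $a$ of game $e$ has $(\x_a,Y_a,p_a)=(\x_e,Y_e,p_e)$, and the other side has $(-\x_e,1-Y_e,1-p_e)$. Every vector in $[0,1]^N$ is extended to the $2N$ sides in the same way. For scores $s$ and outcomes $y$ in $[0,1]^N$, put
\[
T_{s,y}(\theta)=\sum_a(1-y_a,\;y_a)\,\one\{s_a>\theta\},\qquad
W_{s,y}=\sum_{a:\,s_a>1/2}y_a+\tfrac12\big|\{e:s_e=\tfrac12\}\big| .
\]
At the threshold $\theta\in[0,1]$, the false and true positive rates of the WL-ROC curve are $T_{s,y}(\theta)/N$. Those of the SW-ROC curve are $(1,1)$ for $\theta<1/2$. For $\theta\ge1/2$ they are the two coordinates of $T_{s,y}(\theta)$ divided by $N-W_{s,y}$ and $W_{s,y}$, respectively. The second term of $W_{s,y}$ is the rule of \cite{HG} for tied strengths. If $W_{s,y}\in\{0,N\}$, the SW curve is undefined and may be replaced by any fixed ROC curve.

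For either type, the \emph{estimated} curve $\widehat f$, the \emph{true} curve $f$ and the \emph{limiting} curve $\widetilde f$ are obtained from
\[
(s,y)=(\hat p,Y),\qquad (s,y)=(p,Y),\qquad (s,y)=(p,p),
\]
respectively. The last one is the limiting true curve of \cite{HG} for the design ratios of the given schedule. A curve is plotted by joining its successive points, from $(0,0)$ to $(1,1)$, by line segments. The area $\AUC(f)$ under the plot is the c-statistic, and we write $\tilde c^{w\ell}=\AUC(\widetilde f^{w\ell})$.

\subsection{Distances between ROC curves}

If $f$ and $g$ have rates $\boldsymbol R^f(\theta)$ and $\boldsymbol R^g(\theta)$, the ROC metric of \cite{ABO} is
\[
d_{\rho,z}(f,g)=\Big(\int_0^1\rho\big(\boldsymbol R^f(\theta),\boldsymbol R^g(\theta)\big)^z\,d\theta\Big)^{1/z},\qquad 1\le z<\infty .
\]
We write $d_z$ when $\rho$ is the $\ell_1$ distance. It is enough to bound $d_1$, because $d_z^z\le2^{z-1}d_1$. More generally, if the metric $\rho$ is continuous on the unit square, then for each $\epsilon>0$ the function $\rho^z$ is at most $\epsilon$ plus a multiple of the $\ell_1$ distance. Convergence in $d_1$ therefore implies convergence in $d_{\rho,z}$. Some such condition on $\rho$ is implicit in \cite{HG}, since for the discrete metric convergence to the limiting curve already fails with two teams.

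We also compare the plots themselves. Let $d_H$ be the Hausdorff distance between plots with respect to the $\ell_1$ distance, and set
\[
\delta(f,g)=\max\big\{d_1(f,g),\ d_H(f,g),\ |\AUC(f)-\AUC(g)|\big\}\le2 .
\]

\subsection{Finite-sample properties of WL-ROC curves and SW-ROC curves}

\begin{theorem}
\label{thm:main}
Let $F$, the schedule, $\mu\in\R^m$ and $t\ge0$ be arbitrary, and let
\[
B=\begin{cases}\sqrt{(m+t)U}+m+t&\text{for the maximum likelihood fit,}\\[2pt]
N\Delta+t\sqrt N&\text{for the weighted fit.}\end{cases}
\]
With probability at least $1-\exp(-t)$,
\begin{align*}
\delta(\widehat f^{w\ell},f^{w\ell})+\delta(\widehat f^{w\ell},\widetilde f^{w\ell})&\le CB/N,\\
\delta(\widehat f^{sw},f^{sw})+\delta(\widehat f^{sw},\widetilde f^{sw})&\le CB/U\qquad\text{if }U>0,
\end{align*}
where $C$ is an absolute constant.
\end{theorem}

Integrating over $t$ and using $\delta\le2$ and $N\Delta\ge\sqrt N$, we obtain
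\begin{align}
E\,\delta(\widehat f^{w\ell},\widetilde f^{w\ell})&\lesssim\sqrt{m/N},&
E\,\delta(\widehat f^{sw},\widetilde f^{sw})&\lesssim\sqrt{m/U}&&\text{(maximum likelihood),}\label{eq:mle}\\
E\,\delta(\widehat f^{w\ell},\widetilde f^{w\ell})&\lesssim\Delta,&
E\,\delta(\widehat f^{sw},\widetilde f^{sw})&\lesssim N\Delta/U&&\text{(weighted).}\label{eq:wt}
\end{align}
If $m$ and $\mu$ are fixed and the win probabilities lie in $(0,1)$, then $U$ is proportional to $N$. So \eqref{eq:mle} and its analogue for the true curves recover \cite[Theorem 3.1]{HG} under the sole condition $N\to\infty$. In general, the WL curve is consistent whenever the average number of games per team diverges, and the SW curve whenever the expected number of upsets per team diverges. No pair has to meet twice, and the strengths need not be estimable. The SW bound has to involve $U$: when no $p_e$ equals $1/2$, there is no upset with probability $\prod_e(1-u_e)\ge4^{-U}$, and then $f^{sw}$ is undefined, however large $N$ is. Theorem~\ref{thm:main} is proved in Appendix~\ref{app:A}.

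\section{Optimality of the rates}
\label{sec:opt}

We first determine the worst-case error of the estimated WL curve, and then compare both estimated curves with arbitrary estimators.

\subsection{Exact order of the error}

\begin{theorem}
\label{thm:exact}
Consider the Bradley-Terry model with equal strengths. For every schedule and both fits,
\[
E\,d_1(\widehat f^{w\ell},\widetilde f^{w\ell})\gtrsim\Delta .
\]
If every team plays $G$ games, then $\big(E\,d_z(\widehat f^{w\ell},\widetilde f^{w\ell})^z\big)^{1/z}\asymp G^{-1/(2z)}$ for all $z\ge1$.
\end{theorem}

Together with \eqref{eq:wt}, this shows that the weighted Bradley-Terry fit satisfies
\[
\sup_{\mu\in\R^m}E\,d_1(\widehat f^{w\ell},\widetilde f^{w\ell})\asymp\frac1N\sum_{i=1}^m\sqrt{G_i}
\]
on every schedule. Its worst-case error depends, up to constants, only on how often each team plays and not on who plays whom. The proof is in Appendix~\ref{app:exact}.

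\subsection{Comparison with arbitrary estimators}

Let $\Theta=\{\mu:\ 1/4\le p_e(\mu)\le3/4\text{ for all }e\}$, so that $U\ge N/4$ on $\Theta$. For a given schedule, let $\mathcal R$ be the infimum over all estimators of the largest expected loss over $\Theta$, in any one of four problems: estimating $\widetilde f^{w\ell}$ in $d_1$, $\widetilde f^{sw}$ in $d_1$, $\widetilde f^{w\ell}$ in $d_H$, or $\tilde c^{w\ell}$ in absolute value.

\begin{theorem}
\label{thm:minimax}
\begin{enumerate}
\item[(a)] For every $F$ and every schedule, $(m/N)^2\lesssim\mathcal R\lesssim\Delta$.
\item[(b)] Suppose that $F$ is analytic near $0$ with $F'(0)>0$. There is $\kappa_F>0$, depending only on $F$, such that on every schedule
\[
\mathcal R\ge\frac{\kappa_F}{N}\sum_{i=1}^m\min\Big\{\frac{G_i}{\log m},\ \sqrt{\frac{G_i}{\log m}}\Big\}.
\]
In particular $\mathcal R\gtrsim\kappa_F\Delta/\log m$, and $\mathcal R\ge\kappa_F\Delta/\sqrt{\log m}$ if all $G_i\ge\log m$.
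\item[(c)] Suppose that the schedule consists of $n$ games between teams $k$ and $k+1$ for each $k\in[m-1]$, and that the loss is $d_1$. If $n\ge m^2$, then $\mathcal R\asymp\Delta$. If $n=\lceil\epsilon_0\log m\rceil$, for a suitable absolute constant $\epsilon_0>0$, then $\mathcal R\lesssim\Delta/\sqrt{\log m}$.
\end{enumerate}
\end{theorem}

Part (b) applies to the Bradley-Terry and Thurstone-Mosteller models. Part (c) shows that the upper bound in (a) and the lower bound in (b) are each attained, so the logarithm cannot simply be removed from either side. The proof is in Appendix~\ref{app:minimax}. Combining (a) with \eqref{eq:mle} gives the exact condition for consistency.

\begin{corollary}
For any $F$ and any sequence of schedules, the following are equivalent, where consistency refers to the expected $d_1$ distance from the limiting curve:
(i) $N/m\to\infty$;
(ii) the maximum likelihood WL curve is consistent uniformly over $\R^m$;
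(iii) the maximum likelihood SW curve is consistent uniformly over $\Theta$;
(iv) some estimator of one of the two curves is consistent uniformly over $\Theta$.
\end{corollary}

\section{Applications}
\label{sec:app}

In the four seasons analyzed in \cite{HG}, all teams in a league play the same even number $G$ of games. The two fits then agree and $\Delta=2/\sqrt G$. This is the scale that \cite{HG} used, by analogy with measures of competitive balance, to standardize the c-statistics. If all teams were equally strong, inequality \eqref{eq:score} below and the mean absolute deviation of the binomial distribution would give, for the Bradley-Terry fit,
\begin{equation}
\label{eq:explicit}
E\,d_1(\widehat f^{w\ell},\widetilde f^{w\ell})\ge\binom{G}{G/2}2^{-G}.
\end{equation}
Table~\ref{tab} evaluates this bound. It is about three times as large for the NFL as for MLB, purely because of the length of the season.

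\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
League&$m$&$N$&$G$&$\Delta$&Bound \eqref{eq:explicit}\\
\hline
MLB&30&2430&162&0.157&0.062\\
NHL&31&1271&82&0.221&0.087\\
NBA&30&1230&82&0.221&0.087\\
NFL&32&256&16&0.500&0.196\\
\hline
\end{tabular}
\caption{The rate $\Delta$ and the lower bound under equal strengths for the 2017(-18) schedules.}
\label{tab}
\end{table}

Weighting matters when a few regular competitors meet many occasional ones. For $L\ge2$, take regular teams $0,1,\dots,L$ with strengths $\mu_k=-(2k/L)\log2$, and let consecutive teams meet $L^4$ times. Add $L^3$ visitors of strength $-\log 2$, each of whom plays team $0$ once and team $L$ once. Then $\mu\in\Theta$, $m\asymp L^3$ and $N\asymp L^5$, so that $\sqrt{m/N}\asymp L^{-1}$, while $\Delta\asymp L^{-2}$.

\begin{theorem}
\label{thm:gap}
In the Bradley-Terry model on this schedule, the weighted fit has $E\,d_1(\widehat f^{w\ell},\widetilde f^{w\ell})\lesssim L^{-2}$. The maximum likelihood fit has $d_1(\widehat f^{w\ell},\widetilde f^{w\ell})\ge1/(25L)$ with probability tending to one as $L\to\infty$.
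\end{theorem}

Here some visitors are undefeated, so both fits are understood as in \eqref{eq:fit}. The visitors' strengths are incidental parameters in the sense of Neyman and Scott \cite{NS}. They inflate the estimate of $\mu_0-\mu_L$, and this bias is passed on to every game between regular teams. Hence $\sqrt{m/N}$ cannot be replaced by $\Delta$ in \eqref{eq:mle}. The proof is in Appendix~\ref{app:C}.

\section{Conclusions}
\label{sec:concl}

The accuracy of ROC analysis for paired comparisons is governed by the number of games per team, and for the SW curve by the number of upsets per team. Maximum likelihood is uniformly consistent whenever any method is. On unbalanced schedules, weighting each game by the square root of the number of games of its less active participant can give a much faster rate, which in the standard models is minimax up to a logarithm.

We have not determined the exact minimax risk of every schedule within this logarithmic window, and our minimax bounds do not address the SW curve when $U/N\to0$. The constants have not been optimized. It would also be useful to extend the bounds to models that allow drawn games.

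\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:A}

In Lemmas~\ref{lem:chow}--\ref{lem:lik}, $\mathcal E$ is a set of games involving at most $k$ teams, $k\ge2$, and sums over $e$ run over $\mathcal E$. We discard the other teams and regard the $\x_e$ as elements of $\Z^k$. We write $\|X\|_{L^r}=(E|X|^r)^{1/r}$ for $r\ge1$. If $X\ge0$ and $P(X>K(k+t))\le\exp(-t)$ for all $t\ge0$, then $\|X\|_{L^r}\lesssim K(k+r)$.

\subsection*{\underline{Entropy of monotone functions of strength differences}}

The first lemma is a version of Chow's argument for threshold functions \cite{Chow}. The second combines it with the random sampling method of Dudley \cite{Dudley}.

\begin{lemma}
\label{lem:chow}
Let $z_e:\R\to\Z$ be nondecreasing, and put $S(\nu)=\sum_ez_e(\x_e\nu)\x_e\in\Z^k$. Then $\|S(\nu)\|_1\le2\sum_e|z_e(\x_e\nu)|$, and $S(\nu)=S(\nu')$ implies $z_e(\x_e\nu)=z_e(\x_e\nu')$ for all $e$.
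\end{lemma}

\begin{proof}
The bound holds because $\|\x_e\|_1=2$. If $S(\nu)=S(\nu')$, multiplication by $\nu-\nu'$ gives
\[
\sum_e\{z_e(\x_e\nu)-z_e(\x_e\nu')\}(\x_e\nu-\x_e\nu')=0 .
\]
Each term is nonnegative, and it is positive if its first factor is nonzero.
\end{proof}

\begin{lemma}
\label{lem:entropy}
Let each $\psi_e:\R\to\R$ be monotone, and suppose that $\mathcal G=\{(\psi_e(\x_e\nu))_{e\in\mathcal E}:\nu\in\R^k\}$ contains $0$.
\begin{enumerate}
\item[(i)] For $0<\epsilon\le R$, a subset of $\{g\in\mathcal G:\|g\|_2\le R\}$ with pairwise Euclidean distances at least $\epsilon$ has at most $(12R/\epsilon)^{4k}$ elements.
\item[(ii)] For independent uniform signs $\varepsilon_e$ and $b>0$,
$\big\|\sup_{g\in\mathcal G}\sum_e(\varepsilon_eg_e-bg_e^2)\big\|_{L^r}\lesssim(k+r)/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) After changing signs of coordinates, we may assume that every $\psi_e$ is nondecreasing. Let $\nu_1,\dots,\nu_M$ represent the elements of the subset, and put $\gamma_e=\psi_e|\psi_e|$. Since $\big|a|a|-a'|a'|\big|\ge(a-a')^2/2$, for $j\ne j'$ we have
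\[
\sum_e|\gamma_e(\x_e\nu_j)|\le R^2,\qquad\sum_e|\gamma_e(\x_e\nu_j)-\gamma_e(\x_e\nu_{j'})|\ge\epsilon^2/2 .
\]
Let $\Pi_e:\R\to\Z$ be independent two-sided Poisson counting processes, with $\Pi_e(0)=0$ and rate $\tau=2\epsilon^{-2}\log(4M)$. Apply Lemma~\ref{lem:chow} with $z_e=\Pi_e\circ\gamma_e$. It gives
\[
P\{S(\nu_j)=S(\nu_{j'})\}\le\exp(-\tau\epsilon^2/2)=\frac1{4M},\qquad E\|S(\nu_j)\|_1\le2\tau R^2 .
\]
So for each $j$, with probability at least $1/2$, the vector $S(\nu_j)$ differs from all the others and has $\ell_1$ norm at most $8\tau R^2$. Hence $\Z^k$ has at least $M/2$ points of at most this norm. With $\lambda=\epsilon^2/(32R^2)$,
\[
\frac M2\le\exp(8\lambda\tau R^2)\Big(\sum_{n\in\Z}\exp(-\lambda|n|)\Big)^k\le\sqrt{4M}\,(1+2/\lambda)^k\le\sqrt{4M}\,(65R^2/\epsilon^2)^k .
\]
Thus $M\le16(65R^2/\epsilon^2)^{2k}\le(12R/\epsilon)^{4k}$.

(ii) We use Dudley's inequality in tail form \cite[Theorem 8.1.6]{Ver}. If a set contains $0$, lies in the Euclidean ball of radius $R$ about $0$, and has covering numbers $\mathcal N(\epsilon)$, then with probability at least $1-2\exp(-y)$ the supremum of $\sum_e\varepsilon_eg_e$ over the set is at most $C\int_0^R\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+CR\sqrt y$. For the set in (i) this is at most $CR\sqrt{k+y}$. Take $R_j=2^j\sqrt{k+t}/b$ and $y=t+j+2$ for $j=0,1,\dots$. With probability at least $1-\exp(-t)$, all these bounds hold. Each $g$ with $R_{j-1}<\|g\|_2\le R_j$, $j\ge1$, then satisfies
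\[
\sum_e(\varepsilon_eg_e-bg_e^2)\le\frac{k+t}b\big(C2^j\sqrt{j+2}-4^{j-1}\big)\lesssim\frac{k+t}b .
\]
The case $j=0$ gives the same final bound for $\|g\|_2\le R_0$. The supremum is nonnegative, so (ii) follows.
\end{proof}

The next step is the offset symmetrization of Liang, Rakhlin and Sridharan \cite{LRS}.

\begin{lemma}
\label{lem:bounded}
Let $g_e(\nu)=\psi_e(\x_e\nu,Y_e)$, where $\psi_e(\cdot,0)$ and $\psi_e(\cdot,1)$ are monotone and bounded by $15$ in absolute value. Suppose that all $g_e$ vanish at some fixed $\nu_0$. Then
\[
\Big\|\sup_\nu\sum_e\big\{g_e(\nu)-Eg_e(\nu)-\tfrac14Eg_e(\nu)^2\big\}\Big\|_{L^r}\lesssim k+r .
\]
\end{lemma}

\begin{proof}
Let $\alpha_e$ and $\beta_e$ be bounded functions of $(\nu,Y_e)$ that vanish at $\nu_0$. Replace expectations by an independent copy of $Y$ using Jensen's inequality, exchange each $Y_e$ with its copy according to the sign $\varepsilon_e$, and apply the triangle inequality. This gives
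\begin{equation}
\label{eq:symm}
\Big\|\sup_\nu\sum_e\{\alpha_e-E\alpha_e-\beta_e-E\beta_e\}\Big\|_{L^r}\le2\Big\|\sup_\nu\sum_e\{\varepsilon_e\alpha_e-\beta_e\}\Big\|_{L^r}.
\end{equation}
Now use the identity
\[
g-Eg-\tfrac14Eg^2=\big[g-Eg-\tfrac1{12}(g^2+Eg^2)\big]+\tfrac18\big[g^2-Eg^2-\tfrac13(g^2+Eg^2)\big].
\]
By \eqref{eq:symm}, it remains to bound the suprema of $\sum_e(\varepsilon_eg_e-g_e^2/12)$ and $\sum_e(\varepsilon_eg_e^2-g_e^2/3)$. Conditionally on $Y$, Lemma~\ref{lem:entropy}(ii) applies to the first. For the second, let $g_\pm$ be the positive and negative parts of $g$. Then
\[
\varepsilon g^2-g^2/3\le(\varepsilon g_+^2-g_+^4/675)+(\varepsilon g_-^2-g_-^4/675),
\]
and the same lemma applies to the monotone functions $g_+^2$ and $g_-^2$.
\end{proof}

\subsection*{\underline{A uniform bound on the likelihood ratio}}

Let $P_{e,\nu}(y)$ be the probability that $Y_e=y$ under the strengths $\nu$, and put
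\[
L_e(\nu)=\frac{P_{e,\nu}(Y_e)}{P_{e,\mu}(Y_e)},\qquad h_e(\nu)^2=\sum_{y=0}^1\Big(\sqrt{P_{e,\nu}(y)}-\sqrt{P_{e,\mu}(y)}\Big)^2 .
\]
Outcomes of probability zero are ignored. The ratios $L_e$ have no uniform bound. We control their large values by double counting on a random sample, in the manner of Clarkson and Shor \cite{CS}.

\begin{lemma}
\label{lem:lik}
The nonnegative variable $Z_{\mathcal E}=\sup_\nu\sum_e\{\log L_e(\nu)+\frac14h_e(\nu)^2\}$ satisfies $\|Z_{\mathcal E}\|_{L^r}\lesssim k+r$.
\end{lemma}

\begin{proof}
Put $H^2=\sum_eh_e^2$ and $g_e=\sqrt{\min\{L_e,256\}}-1$. Then $Eg_e\le-h_e^2/2$ and $Eg_e^2\le h_e^2$. Let $l_e$ be the largest integer $l\ge1$ with $L_e\ge64\cdot4^l$, and let $l_e=0$ if there is none. All of these depend on $\nu$. Since $\frac12\log L_e\le g_e+l_e\log2$,
\[
\tfrac12Z_{\mathcal E}\le\sup_\nu\sum_e\big\{g_e-Eg_e-\tfrac14Eg_e^2\big\}+Z',\qquad Z'=\sup_\nu\Big\{\log2\sum_el_e-\tfrac18H^2\Big\}\ge0 .
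\]
Lemma~\ref{lem:bounded}, with $\nu_0=\mu$, bounds the first term. It suffices to prove $E\exp(Z')\le22^k$.

Let $\Omega$ be the finite set of triples $\alpha=(e,y,l)$, with $e\in\mathcal E$, $y\in\{0,1\}$ and $l\ge1$ an integer, for which $\lambda_\alpha=4^lP_{e,\mu}(y)$ lies in $(0,1]$. Write $\lambda(A)=\sum_{\alpha\in A}\lambda_\alpha$ and
\[
A_\nu=\{\alpha=(e,y,l)\in\Omega:\ P_{e,\nu}(y)\ge64\lambda_\alpha\}.
\]
A pair $(e,y)$ that occurs in $A_\nu$ contributes at most $P_{e,\nu}(y)/48$ to $\lambda(A_\nu)$, by summing a geometric series. It contributes at least $P_{e,\nu}(y)/2$ to $H^2$, because $P_{e,\nu}(y)\ge256P_{e,\mu}(y)$. Hence $\lambda(A_\nu)\le H^2/24$, and
\begin{equation}
\label{eq:mass}
\exp(-H^2/8)\le3^{-\lambda(A_\nu)} .
\end{equation}

Fix $\Pi\subseteq\Omega$, and let $\mathcal D$ be the family of distinct sets $\Pi\cap A_\nu$. As $\x_e\nu$ increases, triples $(e,1,l)$ can only enter $A_\nu$ and triples $(e,0,l)$ can only leave it. Let $z_e(\x_e\nu)$ be the number of the former in $\Pi\cap A_\nu$ minus the number of the latter. Then $z_e$ is nondecreasing, and its value determines the triples of game $e$ in $\Pi\cap A_\nu$. By Lemma~\ref{lem:chow}, there is an injection $D\mapsto S$ of $\mathcal D$ into $\Z^k$ with $\|S\|_1\le2|D|$. Therefore
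\[
\sum_{D\in\mathcal D}\ \sum_{J\subseteq D}2^{-|J|}3^{-|D\setminus J|}=\sum_{D\in\mathcal D}(5/6)^{|D|}\le\Big(\sum_{n\in\Z}(5/6)^{|n|/2}\Big)^k\le22^k .
\]
Let $\mathcal J$ be the family of sets that lie in some $A_\nu$ and have at most one triple from each game. For $J\in\mathcal J$, let $A^J$ minimize $\lambda(A_\nu)$ among the sets $A_\nu\supseteq J$. Keeping only the terms with $D=\Pi\cap A^J$, we get
\[
\sum_{J\in\mathcal J}\one\{J\subseteq\Pi\}\,2^{-|J|}\,3^{-|\Pi\cap(A^J\setminus J)|}\le22^k .
\]
Now let $\Pi$ contain each $\alpha$ independently with probability $\lambda_\alpha$, and take expectations. Independence and Jensen's inequality yield
\begin{equation}
\label{eq:count}
\sum_{J\in\mathcal J}3^{-\lambda(A^J)}\prod_{\alpha\in J}\frac{\lambda_\alpha}2\le22^k .
\end{equation}

For any $Y$ and $\nu$, the set $\{(e,Y_e,l_e):l_e\ge1\}$ belongs to $\mathcal J$ and lies in $A_\nu$. By \eqref{eq:mass},
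\[
\exp(Z')\le\sum_{J\in\mathcal J}3^{-\lambda(A^J)}\prod_{(e,y,l)\in J}2^l\,\one\{Y_e=y\}.
\]
The factors of each product are independent, with means $2^lP_{e,\mu}(y)\le\lambda_{(e,y,l)}/2$. So \eqref{eq:count} gives $E\exp(Z')\le22^k$.
\end{proof}

\subsection*{\underline{Errors of the fitted probabilities and of the win counts}}

We return to the full schedule. Define
\[
\Xi=\sup_{s\in\mathcal P,\ \theta\in\R}\Big|\sum_a(Y_a-p_a)\one\{s_a>\theta\}\Big|,\qquad
A_r=\sum_iv_i+r\max_iv_i,\qquad U_\omega=\sum_e\frac{u_e}{\omega_e},
\]
and write $\|\hat p-p\|_1=\sum_e|\hat p_e-p_e|$.

\begin{lemma}
\label{lem:errors}
For any weights $v_i\ge1$, we have $\big\|\,\|\hat p-p\|_1+\Xi\,\big\|_{L^r}\lesssim\sqrt{A_rU_\omega}+A_r$.
\end{lemma}

\begin{proof}
For $0<\tau<\max_iv_i$, the games in $\mathcal E_\tau=\{e:\omega_e>\tau\}$ involve at most $k_\tau=|\{i:v_i>\tau\}|$ teams. Integrating over this range of $\tau$, for any numbers $\varphi_e$ we have
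\begin{equation}
\label{eq:layer}
\sum_e\omega_e\varphi_e=\int\sum_{e\in\mathcal E_\tau}\varphi_e\,d\tau,\qquad\int(k_\tau+r)\,d\tau=A_r .
\end{equation}
If $k_\tau<2$, then $\mathcal E_\tau$ is empty and contributes nothing.

Let $\hat L_e$ and $\hat h_e$ be $L_e$ and $h_e$ evaluated at $\hat p$. By continuity, the supremum defining $Z_{\mathcal E}$ is unchanged if it is taken over $\mathcal P$. Also $\sum_e\omega_e\log\hat L_e\ge0$, since $\hat p$ maximizes \eqref{eq:fit}. Thus $\frac14\sum_e\omega_e\hat h_e^2\le\int Z_{\mathcal E_\tau}d\tau$. Lemma~\ref{lem:lik} and Minkowski's inequality give
\begin{equation}
\label{eq:hell}
\Big\|\sum_e\omega_e\hat h_e^2\Big\|_{L^r}\lesssim A_r .
\end{equation}
Considering the less likely outcome of game $e$ shows that $|\hat p_e-p_e|\le\hat h_e(2\sqrt{u_e}+\hat h_e)$. By the Cauchy-Schwarz inequality and $\omega_e\ge1$,
\[
\|\hat p-p\|_1\le2\Big(U_\omega\sum_e\omega_e\hat h_e^2\Big)^{1/2}+\sum_e\omega_e\hat h_e^2 ,
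\]
and \eqref{eq:hell} gives the required bound for this term.

Next, fix $s\in\mathcal P$ and $\theta$. For $\theta'$ slightly larger than $\theta$ and $p(\nu)$ close enough to $s$, we have $\{a:s_a>\theta\}=\{a:F(\x_a\nu)>\theta'\}$. By monotonicity, this set equals $\{a:\x_a\nu>b\}$ for some real $b\ne0$ different from all $\x_a\nu$. Let $\chi(y)=\one\{y>1\}-\one\{y<-1\}$. The two sides of game $e$ together contribute $(Y_e-p_e)\chi(\x_e\nu/|b|)$ to the sum in $\Xi$. As $\chi$ is odd,
\[
\Xi\le\sup_\nu\sum_e(Y_e-p_e)\chi(\x_e\nu).
\]
For $0<\lambda\le1$, put $g_e(\nu)=\lambda(Y_e-p_e)\chi(\x_e\nu)/\omega_e$. Then $Eg_e=0$ and $\sum_e\omega_eEg_e^2\le\lambda^2U_\omega$. Apply Lemma~\ref{lem:bounded}, with $\nu_0=0$, to each $\mathcal E_\tau$ and use \eqref{eq:layer}. This gives $\lambda\|\Xi\|_{L^r}\le\lambda^2U_\omega/4+CA_r$. The choice $\lambda=\min\{1,\sqrt{A_r/U_\omega}\}$ finishes the proof.
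\end{proof}

\subsection*{\underline{From probabilities to curves}}

\begin{lemma}
\label{lem:curves}
Let $s\in\mathcal P$ and $Q=4\|s-p\|_1+2\Xi$. The curves $g^{w\ell}$ and $g^{sw}$ obtained from $(s,Y)$ satisfy $\delta(g^{w\ell},\widetilde f^{w\ell})\le2Q/N$ and $\delta(g^{sw},\widetilde f^{sw})\le4Q/U$.
\end{lemma}

\begin{proof}
We have $\|T_{s,Y}(\theta)-T_{s,p}(\theta)\|_1\le2\Xi$ and $\int_0^1|\one\{s_a>\theta\}-\one\{p_a>\theta\}|\,d\theta=|s_a-p_a|$. Therefore
\begin{equation}
\label{eq:T}
\int_0^1\|T_{s,Y}(\theta)-T_{p,p}(\theta)\|_1\,d\theta\le Q .
\end{equation}

For $\tau\in[0,2N]$, let $\phi^s(\tau)\in[0,1]^{2N}$ be the convex combination of the indicators of two consecutive level sets $\{a:s_a>\theta\}$, $\theta\in\R$, whose coordinates sum to $\tau$. It maximizes $\sum_as_a\phi_a$ among the vectors in $[0,1]^{2N}$ with that sum. The path
\[
\Gamma_{s,y}(\tau)=\sum_a(1-y_a,\;y_a)\,\phi^s_a(\tau)
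\]
joins the points $T_{s,y}(\theta)$ by line segments, and $\Gamma_{s,y}(N)=(N-W_{s,y},W_{s,y})$. The maximizing properties of $\phi^p$ and $\phi^s$ give
\[
0\le\sum_ap_a(\phi_a^p-\phi_a^s)\le\sum_a(p_a-s_a)(\phi_a^p-\phi_a^s)\le2\|s-p\|_1 .
\]
Since also $|\sum_a(Y_a-p_a)\phi_a^s|\le\Xi$, we obtain
\begin{equation}
\label{eq:Gamma}
\sup_\tau\|\Gamma_{s,Y}(\tau)-\Gamma_{p,p}(\tau)\|_1\le Q .
\end{equation}

The WL plot is $\Gamma/N$, so for the WL curves both $d_1$ and $d_H$ are at most $Q/N$. The SW plot is the restriction of $\Gamma$ to $[0,N]$, divided coordinatewise by $\Gamma(N)$. Both coordinates of $\Gamma_{p,p}(N)=(U,N-U)$ are at least $U$. For $0\le\alpha\le\beta$ and $\beta,\beta'>0$,
\begin{equation}
\label{eq:ratio}
\Big|\frac\alpha\beta-\frac{\alpha'}{\beta'}\Big|\le\frac{|\alpha-\alpha'|+|\beta-\beta'|}{\beta'} .
\end{equation}
By \eqref{eq:T}--\eqref{eq:ratio}, for the SW curves both $d_1$ and $d_H$ are at most $2Q/U$. If $g^{sw}$ is undefined, then $Q\ge U$ by \eqref{eq:Gamma}, and the claim follows from $\delta\le2$.

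Finally, every ROC plot in the $(x,y)$ plane has the form $y-x=\varphi(x+y)$ with $\varphi$ a $1$-Lipschitz function on $[0,2]$, and the area under it is $\frac12+\frac12\int_0^2\varphi$. The functions $\varphi$ of two plots differ by at most $2d_H$. Hence
\begin{equation}
\label{eq:auc}
|\AUC(f)-\AUC(g)|\le2d_H(f,g),
\end{equation}
which gives the bounds on the c-statistics.
\end{proof}

\subsection*{\underline{Final step}}

Take $r=t+1$ in Lemma~\ref{lem:errors}. For the maximum likelihood fit, $A_r=m+t+1$ and $U_\omega=U$. For the weighted fit, $A_r\le2N\Delta+t\sqrt N$ and
\[
U_\omega\le\sum_e\sum_{i\in e}G_i^{-1/2}=N\Delta .
\]
In both cases $\sqrt{A_rU_\omega}+A_r\lesssim B$. By Markov's inequality for the $r$th moment, $\|\hat p-p\|_1+\Xi\le CB$ with probability at least $1-\exp(-t)$. Lemma~\ref{lem:curves} with $s=\hat p$ bounds $\delta(\widehat f,\widetilde f)$, and with $s=p$ it bounds $\delta(f,\widetilde f)$. The triangle inequality proves Theorem~\ref{thm:main}.\qed

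\section{Proofs in Section~\ref{sec:opt}}

For $s\in[0,1]^N$ and $\tau\ge0$, let $V_s(\tau)=N^{-1}|\{e:|s_e-\frac12|>\tau\}|$. For $\tau\le\frac12$, this is the sum of the two rates of any WL curve with scores $s$ at the threshold $\frac12+\tau$. Hence WL curves $g$ and $g'$ with scores $s$ and $s'$ satisfy
\begin{equation}
\label{eq:V}
d_1(g,g')\ge\int_0^{1/2}|V_s-V_{s'}|\,d\tau\ge\frac1N\Big|\sum_e\big(|s_e-\tfrac12|-|s_e'-\tfrac12|\big)\Big| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

In the Bradley-Terry model, multiplying the odds of each $s_e$ by $\exp(\x_e\nu)$ is a continuous map of $[0,1]^N$ that preserves $\mathcal P$. Differentiating \eqref{eq:fit} along these maps at $\nu=0$ shows that the score equations
\begin{equation}
\label{eq:scoreeq}
\sum_e\omega_e(Y_e-\hat p_e)\x_e=0
\end{equation}
hold, even if some $\hat p_e$ equal $0$ or $1$.

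With equal strengths, $\widetilde f^{w\ell}$ has rates $(1,1)$ for $\theta<\frac12$ and $(0,0)$ for $\theta\ge\frac12$. Direct integration, \eqref{eq:scoreeq}, and the inequality $\omega_e\le v_i$ for $i\in e$ give
\begin{equation}
\label{eq:score}
N\,d_1(\widehat f^{w\ell},\widetilde f^{w\ell})=2\sum_e|\hat p_e-\tfrac12|=\sum_i\sum_{e\ni i}|\hat p_e-\tfrac12|\ge\sum_i\frac1{v_i}\Big|\sum_e\omega_e(Y_e-\tfrac12)(\x_e)_i\Big| .
\end{equation}
Let $G_i'$ count the games of team $i$ against teams $j$ with $G_j\ge G_i$. For both fits these games have $\omega_e=v_i$. By Khintchine's inequality, the expectation of \eqref{eq:score} is at least a positive absolute constant times
\[
\sum_i\sqrt{G_i'}\ge\sum_i\frac{G_i'}{\sqrt{G_i}}\ge\sum_e\max_{i\in e}G_i^{-1/2}\ge\frac{N\Delta}2 .
\]
This proves the first claim.

Now let all $G_i$ equal $G$. The upper bound follows from \eqref{eq:mle} and $d_z^z\le2^{z-1}d_1$. For the lower bound, put $V=V_{\hat p}$, so that $d_z^z\ge\int_0^\infty V^z$. The first claim, together with \eqref{eq:hell} for $v_i=1$ and the inequality $|\hat p_e-p_e|\le\hat h_e$, provides absolute constants $0<c_0\le1\le C_0$ with
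\[
E\int_0^\infty V\,d\tau\ge\frac{c_0}{\sqrt G},\qquad E\int_0^\infty2\tau V\,d\tau=\frac1NE\sum_e(\hat p_e-\tfrac12)^2\le\frac{C_0}G .
\]
For $\tau_0=C_0/(c_0\sqrt G)$ it follows that $E\int_0^{\tau_0}V\ge c_0/(2\sqrt G)$. By Jensen's inequality, $E\,d_z^z\ge\tau_0\{c_0^2/(2C_0)\}^z$, as required.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}

The upper bound in (a) is \eqref{eq:wt}, because $U\ge N/4$ on $\Theta$.

\subsection*{\underline{Reduction to the WL-c-statistic}}

The Mann-Whitney form of the area is $\tilde c^{w\ell}=\frac12+\frac1{2N^2}\sum_{a,a'}p_a(1-p_{a'})\operatorname{sgn}(p_a-p_{a'})$. Symmetrizing in $a$ and $a'$, and then integrating over thresholds, gives
\begin{equation}
\label{eq:gini}
\tilde c^{w\ell}-\frac12=\frac1{4N^2}\sum_{a,a'}|p_a-p_{a'}|=\int_0^{1/2}V_p(2-V_p)\,d\tau .
\end{equation}
Take $\mu,\mu'\in\Theta$ and put $I=\int_0^{1/2}|V_p-V_{p'}|$. By \eqref{eq:V}, $I\le d_1(\widetilde f_\mu^{w\ell},\widetilde f_{\mu'}^{w\ell})$. For the SW curves, let $\bar u=U/N=\frac12-\int_0^{1/2}V_p$, so that $|\bar u-\bar u'|\le I$. The value $V_p(\tau)$ is the average, with weights $\bar u$ and $1-\bar u$, of the two SW rates at $\frac12+\tau$. Consequently $I\le d_1(\widetilde f_\mu^{sw},\widetilde f_{\mu'}^{sw})+\frac12|\bar u-\bar u'|$. For both types of curve we conclude that
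\begin{equation}
\label{eq:I}
I\le2d_1(\widetilde f_\mu,\widetilde f_{\mu'}) .
\end{equation}
By \eqref{eq:gini}, $|\tilde c^{w\ell}(\mu)-\tilde c^{w\ell}(\mu')|\le2I$. With \eqref{eq:I} and \eqref{eq:auc}, this shows that $\tilde c^{w\ell}$ is $4$-Lipschitz with respect to the loss $d$ in each of the three curve problems. Given an estimator $\check f$ of the curve, the estimator $\inf_{\nu\in\Theta}\{\tilde c^{w\ell}(\nu)+4d(\check f,\widetilde f_\nu)\}$ of $\tilde c^{w\ell}(\mu)$ has error at most $4d(\check f,\widetilde f_\mu)$. So it suffices to prove the lower bounds in (a) and (b) for $\tilde c^{w\ell}$.

\subsection*{\underline{Two priors with different c-statistics}}

There are absolute constants $0<c_1\le C_1$ with the following property. For every integer $K\ge1$ there exist probability measures $\pi_0^K$ and $\pi_1^K$ on $[-1,1]$, with equal moments up to order $K$, such that for all $1$-Lipschitz $\varphi$
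\begin{equation}
\label{eq:priors}
\int|\zeta|\,d(\pi_1^K-\pi_0^K)\ge\frac{c_1}K,\qquad\Big|\int\varphi\,d(\pi_1^K-\pi_0^K)\Big|\le\frac{C_1}K .
\end{equation}
Existence and the first inequality are \cite[Lemma 1]{CL}, combined with Bernstein's theorem that the best uniform approximation of $|\zeta|$ of degree $K$ has error of order $1/K$. The second inequality follows from Jackson's theorem that $\varphi$ is uniformly within $C/K$ of a polynomial of degree $K$. Both approximation theorems can be found in \cite{DL}. Put $\eta=c_1/(98C_1)$.

\begin{lemma}
\label{lem:gap}
Let $0\le\sigma_i\le\sigma$, let $K_i\ge1$ be integers and let $b>0$. Suppose that $\Phi$ is continuously differentiable on $[-2\sigma,2\sigma]$, with $\Phi(-y)=1-\Phi(y)$ and $|\Phi'-b|\le\eta b$. Define
\[
\Psi(\nu)=\frac1{4N^2}\sum_{a,a'}|\Phi(\x_a\nu)-\Phi(\x_{a'}\nu)| .
\]
Under prior $j\in\{0,1\}$, let $\nu_i=\sigma_i\zeta_i$, where the $\zeta_i$ are independent, equal to $0$ with probability $1-\eta$, and drawn from $\pi_j^{K_i}$ otherwise. Then
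\[
E_1\Psi-E_0\Psi\ge\frac{\eta c_1b}{2N}\sum_i\frac{G_i\sigma_i}{K_i}.
\]
\end{lemma}

\begin{proof}
Switch the coordinates from prior $0$ to prior $1$ one at a time. Switching coordinate $i$ changes the mean of $\Psi$ by $\eta E\int\Psi\,d\pi$, where $\pi=\pi_1^{K_i}-\pi_0^{K_i}$ acts on $\zeta_i$ and $E$ averages over the other coordinates.

If all other coordinates are zero, then
\[
\Psi=\frac{G_i(2N-G_i)}{N^2}\,\big|\Phi(\sigma_i\zeta_i)-\tfrac12\big| .
\]
The function $|\Phi(y)-\frac12|-b|y|$ is $\eta b$-Lipschitz and $G_i\le N$. So in this case \eqref{eq:priors} gives
\[
\int\Psi\,d\pi\ge(c_1-\eta C_1)\frac{bG_i\sigma_i}{NK_i}.
\]

In general, a fraction at most $2G_i/N$ of the $4N^2$ terms of $\Psi$ depend on $\zeta_i$, and the others integrate to zero against $\pi$. Each of these terms is $4b\sigma_i$-Lipschitz in $\zeta_i$, so its integral is at most $4C_1b\sigma_i/K_i$ in absolute value. It involves at most three other teams, whose coordinates all vanish with probability at least $1-3\eta$. Thus $E\int\Psi\,d\pi$ differs from its value in the previous case by at most
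\[
\frac{2G_i}N\cdot3\eta\cdot\frac{8C_1b\sigma_i}{K_i}=48\eta C_1\frac{bG_i\sigma_i}{NK_i}.
\]
Since $c_1-49\eta C_1=c_1/2$, summing over $i$ proves the lemma.
\end{proof}

In both applications below, the priors induce strengths in $\Theta$ with $\tilde c^{w\ell}-\frac12=\Psi(\nu)$. Suppose that $\Psi\le\Psi^*$ on their supports, and let $\mathrm{TV}$ be the total variation distance between the two marginal laws of $Y$. Truncating an estimator of $\Psi$ to $[0,\Psi^*]$ does not increase its error there, and its means under the two marginals then differ by at most $\Psi^*\,\mathrm{TV}$. Hence
\begin{equation}
\label{eq:lecam}
2\mathcal R\ge E_1\Psi-E_0\Psi-\Psi^*\,\mathrm{TV}.
\end{equation}

\subsection*{\underline{Lower bound in (a)}}

By Tur\'an's theorem and $m\le2N$, there is a set $\mathcal I$ of at least $m^2/(m+2N)\ge m^2/(4N)$ teams, no two of which meet. In Lemma~\ref{lem:gap}, take $\Phi(y)=\frac12+y$, $b=1$, $K_i=G_i$ and $\sigma_i=\frac14\one\{i\in\mathcal I\}$. Given $\nu$, set $\mu_i=0$ outside $\mathcal I$, and for $i\in\mathcal I$ let $\mu_i$ be the smallest solution of $F(\mu_i)=\frac12+\nu_i$. Then $p_e(\mu)=\Phi(\x_e\nu)$ for all $e$, and $\mu\in\Theta$. The probability of any outcome vector is a polynomial of degree at most $G_i$ in each $\zeta_i$, so $\mathrm{TV}=0$. By \eqref{eq:lecam}, $\mathcal R\gtrsim|\mathcal I|/N\gtrsim(m/N)^2$.

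\subsection*{\underline{Lower bound in (b)}}

Let $b=F'(0)$. Choose $\sigma>0$, depending only on $F$, such that $b\sigma\le1/20$ and $F$ extends holomorphically to a neighborhood of the disc $|y|\le5\sigma$, with $|F'-b|\le\eta b$ on the disc. For an integer $K$ to be chosen, take
\[
\Phi=F,\qquad\mu=\nu,\qquad K_i=K,\qquad\sigma_i=\sigma\min\{1,\sqrt{K/G_i}\}.
\]
Then $|p_e-\frac12|\le2b\sum_{i\in e}\sigma_i\le\frac15$. So $\mu\in\Theta$, and
\[
\Psi\le\frac2N\sum_e|p_e-\tfrac12|\le\Psi^*:=\frac{4b}N\sum_iG_i\sigma_i .
\]

To bound $\mathrm{TV}$, fix $i$ and all coordinates other than $\zeta_i$. Write $p_e[\zeta]$ for the value of $p_e$ at $\zeta_i=\zeta$, and let $\Lambda(\zeta)=\sum_{j\ge0}\Lambda_j\zeta^j$ be the likelihood ratio of $\zeta_i=\zeta$ against $\zeta_i=0$. It is holomorphic for complex $|\zeta|\le4$, where $|p_e[\zeta]-p_e[0]|\le8b\sigma_i$. With expectation under $\zeta_i=0$,
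\[
E|\Lambda(\zeta)|^2=\prod_{e\ni i}\Big(1+\frac{|p_e[\zeta]-p_e[0]|^2}{p_e[0](1-p_e[0])}\Big)\le\exp\Big(\frac{16}3\cdot64\,b^2\sigma_i^2G_i\Big)\le\exp(K).
\]
Cauchy's formula gives $E|\Lambda_j|\le4^{-j}\exp(K/2)$. The first $K$ moments of the two priors for $\zeta_i$ agree. Switching between them therefore changes the law of $Y$ by at most $\sum_{j>K}4^{-j}\exp(K/2)\le2^{-K}$ in total variation. Averaging over the other coordinates and summing over $i$ gives $\mathrm{TV}\le m2^{-K}$.

By Lemma~\ref{lem:gap} and \eqref{eq:lecam},
\[
2\mathcal R\ge\Psi^*\Big(\frac{\eta c_1}{8K}-m2^{-K}\Big).
\]
For $K=\lceil C\log m\rceil$ with $C$ large enough, the right side is at least $\Psi^*\eta c_1/(16K)$. Since
\[
\frac{\Psi^*}K=\frac{4b\sigma}N\sum_i\min\Big\{\frac{G_i}K,\sqrt{\frac{G_i}K}\Big\},
\]
part (b) follows.

\subsection*{\underline{Proof of (c)}}

On this schedule $\Delta\asymp n^{-1/2}$, and the probabilities $q_k=F(\mu_k-\mu_{k+1})$, $k\in[m-1]$, range freely over $[\frac14,\frac34]$.

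Let $n\ge m^2$. For $\beta\in\{0,1\}^{m-1}$, take
\[
q_k=\frac12+\frac{k-1}{4m}+\frac{\beta_k}{8\sqrt n}.
\]
The intervals over which the different $q_k$ move are disjoint. So by \eqref{eq:I}, the $d_1$ distance between two limiting curves is at least $\alpha=1/\{16(m-1)\sqrt n\}$ times the Hamming distance between their indices. Changing one $\beta_k$ gives Kullback-Leibler divergence at most $1/12$, and hence total variation distance at most $1/2$. Under these two conditions, Assouad's lemma \cite[Theorem 2.12]{Tsy} gives $\mathcal R\ge\alpha(m-1)/8\gtrsim\Delta$.

Now let $n=\lceil\epsilon_0\log m\rceil$. We use the moment estimator of Tian, Kong and Valiant \cite{TKV}. Let $w_k$ be the number of wins of team $k$ over team $k+1$. For $j\in[n]$, the average $\hat M_j$ of $\binom{w_k}j/\binom nj$ over $k$ is unbiased for the average $M_j(q)$ of $q_k^j$, and has variance at most $1/m$. Let $\check q$ minimize $\sum_j|M_j(\cdot)-\hat M_j|$ over $[\frac14,\frac34]^{m-1}$. Then
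\[
E\sum_j|M_j(\check q)-M_j(q)|\le2n/\sqrt m .
\]
By Jackson's theorem, a $1$-Lipschitz function on $[0,1]$ vanishing at $0$ is within $C/n$ of a polynomial of degree $n$. This polynomial is bounded by an absolute constant, so its coefficients are at most $C_2^n$ in absolute value, for an absolute $C_2>1$. Let $D$ be the mean absolute difference between the sorted vectors $\check q$ and $q$. Kantorovich duality gives
\[
ED\lesssim\frac1n+\frac{nC_2^n}{\sqrt m}\lesssim\frac1n\qquad\text{for }\epsilon_0=\frac1{4\log C_2}.
\]
The limiting curves do not depend on the order of the $q_k$. For any $p$ and $p'$, we have $\int_0^1\|T_{p,p}-T_{p',p'}\|_1\,d\theta\le6\|p-p'\|_1$ and $|U-U'|\le\|p-p'\|_1$. With \eqref{eq:ratio} and $U\ge N/4$, it follows that both limiting curves of $\check q$ are within $CD$ of those of $q$ in $d_1$. Hence $\mathcal R\lesssim1/n\asymp\Delta/\sqrt{\log m}$.\qed

\section{Proof of Theorem~\ref{thm:gap}}
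\label{app:C}

The claim for the weighted fit is \eqref{eq:wt}. For the maximum likelihood fit, put $n=L^4$, $M=L^3$ and $\beta=2\log2$, so that $F(\beta/2)=2/3$. Team $k-1$ beats team $k$ with probability $q=F(\beta/L)$, which decreases to $1/2$ as $L\to\infty$. Let $\bar Y_k$ and $\hat q_k$ be the observed frequency and the fitted probability of this event. Then $E\sum_k|\bar Y_k-q|\le1/(2L)$.

For a visitor $o$, let $Y_{0o}$ indicate that team $0$ beats $o$, and let $Y_{oL}$ indicate that $o$ beats team $L$. The score equation \eqref{eq:scoreeq} of $o$ says that
\[
r_o:=Y_{0o}-\hat p_{0o}=Y_{oL}-\hat p_{oL}.
\]
Put $J=\sum_or_o$, so that $|J|\le M$. Adding the score equations of teams $0,\dots,k-1$ gives
\begin{equation}
\label{eq:flow}
\hat q_k=\bar Y_k+J/n,\qquad k\in[L].
\end{equation}
With probability tending to one, all $\hat q_k$ lie in $[\frac13,\frac23]$, and we work on this event. Then $\hat\beta=\sum_kF^{-1}(\hat q_k)$ is finite, and it is the limit of $\nu_0-\nu_L$ along any sequence with $p(\nu)\to\hat p$.

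If $Y_{0o}\ne Y_{oL}$, one expression for $r_o$ is nonnegative and the other is nonpositive, so $r_o=0$. If $Y_{0o}=Y_{oL}$, then $\hat p_{0o}=\hat p_{oL}$. Since $(\nu_0-\nu_o)+(\nu_o-\nu_L)\to\hat\beta$, their common value is $F(\hat\beta/2)$. The outcomes $(1,1)$ and $(0,0)$ have probabilities $4/9$ and $1/9$. By the law of large numbers,
\[
J/M=\tfrac49-\tfrac59F(\hat\beta/2)+o_P(1).
\]
The function $F^{-1}$ is increasing and $\frac92$-Lipschitz on $[\frac13,\frac23]$, and $L/n=1/M$. So \eqref{eq:flow} gives $\hat\beta\le\beta+\frac92J_+/M+o_P(1)$, where $J_+=\max\{J,0\}$. As $F$ is increasing and $\frac14$-Lipschitz, $F(\hat\beta/2)\le\frac23+\frac9{16}J_+/M+o_P(1)$. Therefore
\[
J/M\ge\tfrac2{27}-\tfrac5{16}J_+/M-o_P(1).
\]
Since $\frac2{27}\cdot\frac{16}{21}>\frac1{20}$, we have $J\ge M/20$ with probability tending to one.

Each of the $2M$ games of the visitors contributes at least $-\frac12$ to the sum in \eqref{eq:V}. Using \eqref{eq:flow} for the other games, we find that with probability tending to one
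\[
N\,d_1(\widehat f^{w\ell},\widetilde f^{w\ell})\ge n\sum_k(\hat q_k-q)-M\ge\frac{L^4}{20}+n\sum_k(\bar Y_k-q)-L^3 .
\]
The middle term on the right has mean zero and variance at most $L^5/4$, and $N=L^5+2L^3$. Hence $d_1(\widehat f^{w\ell},\widetilde f^{w\ell})\ge1/(25L)$ with probability tending to one.\qed

\begin{thebibliography}{99}

\bibitem{ABO} Alsing, S. G., Bauer, K. W. and Oxley, M. E. (2002). Convergence for receiver operating characteristic curves and the performance of neural networks. \emph{International Journal of Smart Engineering System Design} \textbf{4}.

\bibitem{BT} Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika} \textbf{39} 324--345.

\bibitem{CL} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} \textbf{39} 1012--1041.

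\bibitem{CPZ} Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

\bibitem{Chow} Chow, C. K. (1961). On the characterization of threshold functions. In \emph{Symposium on Switching Circuit Theory and Logical Design} 34--38.

\bibitem{CS} Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete and Computational Geometry} \textbf{4} 387--421.

\bibitem{David} David, H. A. (1988). \emph{The Method of Paired Comparisons}, 2nd ed. Griffin.

\bibitem{DL} DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

\bibitem{Dudley} Dudley, R. M. (1978). Central limit theorems for empirical measures. \emph{Annals of Probability} \textbf{6} 899--929.

\bibitem{Survey} Fang, S., Han, R., Luo, Y. and Xu, Y. (2026). Recent advances in the Bradley--Terry model: theory, algorithms, and applications. arXiv:2601.14727.

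\bibitem{HLX} Han, R., Luo, Y. and Xu, Y. (2026). Bradley-Terry model under general comparison graphs. arXiv:2610.06237.

\bibitem{HL} Hsu, Y.-C. and Lieli, R. P. (2021). Inference for ROC curves based on estimated predictive indices. arXiv preprint.

\bibitem{HG} Huo, R. and Glickman, M. E. (2022). ROC analysis for paired comparison data. arXiv:2211.15622.

\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} \textbf{113} 221--253.

\bibitem{LRS} Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}.

\bibitem{Mo} Mosteller, F. (1951). Remarks on the method of paired comparisons: I. \emph{Psychometrika} \textbf{16} 3--9.

\bibitem{NS} Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} \textbf{16} 1--32.

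\bibitem{Shah} Shah, N. B., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K. and Wainwright, M. J. (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. \emph{Journal of Machine Learning Research} \textbf{17}. arXiv:1505.01462.

\bibitem{Th} Thurstone, L. L. (1927). A law of comparative judgment. \emph{Psychological Review} \textbf{34} 273--286.

\bibitem{TKV} Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. arXiv:1709.02707.

\bibitem{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem{VKVK} Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

\bibitem{YCOM} Yang, Y., Chen, A., Orecchia, L. and Ma, C. (2024). Top-$K$ ranking with a monotone adversary. In \emph{Conference on Learning Theory}.

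\bibitem{YM} Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

\end{thebibliography}

\end{document}
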